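# A Converse to the Reductions Approach to Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classification reduces to cost-sensitive classification, and the resulting classifier never needs to see the protected attribute. This reduction assumes an exact learner. We determine what can be done with a learner that is optimal only up to a factor $\alpha>1$. If the attribute is available at test time, the best approximation ratio of a black-box reduction is exactly $\alpha$ for equalized odds and $2\alpha-1$ for demographic parity. If it is not, no finite ratio is achievable. The obstacle goes beyond black boxes: for every classifier family and feature distribution, attribute-blind fair learning with any nontrivial accuracy is as hard as agnostic learning. For linear classifiers on Gaussian data, we give an approximation scheme and a nearly matching statistical-query lower bound. Together they describe how running time, disparity, and use of the protected attribute trade against one another.

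## 1 Introduction

A lender who must avoid disparities between demographic groups is often also forbidden to use group membership in individual decisions. Agarwal et al. (2018) showed how to meet both demands. Their reduction calls an ordinary learner on a sequence of cost-sensitive problems and returns a nearly optimal fair mixture of classifiers. The mixture is *blind*: it uses the protected attribute only during training.

This guarantee requires the learner to solve each problem up to an arbitrarily small additive error. That task is agnostic learning, which is believed to be intractable even for linear classifiers on Gaussian data. Efficient algorithms typically promise only a multiple of the optimal error (e.g., Awasthi et al., 2017). We ask whether such a learner can be made fair.

Earlier work falls into two groups. The first extends the reduction while retaining an additively accurate oracle (Kearns et al., 2018; Agarwal et al., 2019), or studies the consistency of surrogate losses (Song et al., 2026). The second studies limitations. Lipton et al. (2018) and Hou & Zhang (2024) examine the accuracy and statistical costs of blindness. Woodworth et al. (2017) prove hardness for fair linear prediction under worst-case distributions, where even unconstrained classification is believed to be hard to approximate. Kearns et al. (2018) show that auditing a family of subgroups is equivalent to agnostically learning that family.

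We identify a different obstacle. It appears with just two groups, when the labels are easy to predict and an accurate, fair, blind classifier exists. We prove three results.

1. **The power of an approximate learner.** An $\alpha$-approximate learner is worth exactly one classifier, chosen adversarially subject to each entry of each group's confusion matrix being at most $\alpha$ times that of the benchmark. This yields the optimal approximation ratios for every $\alpha>1$:

| | Demographic parity | Equalized odds |
|---|---|---|
| Attribute available at test time | $2\alpha-1$ | $\alpha$ |
| Blind | unbounded | unbounded |

2. **A converse to the reduction.** Any blind fair learner that beats random guessing when the optimal fair error is small can be turned into an agnostic learner. The oracle assumed by Agarwal et al. is therefore necessary.

3. **Linear classifiers on Gaussian data.** Suppose the best fair classifier has error at most $\eta$, the permitted disparity is $\varepsilon$, and the attribute may be requested from a fraction $q$ of individuals. The exponent of the dimension in our running time is $\widetilde O\bigl((\eta/(\varepsilon+q))^2\bigr)$. No statistical-query algorithm improves it by more than a logarithmic factor.

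Several ingredients are borrowed. Our grid search adapts the duality argument of Carr & Vempala (2002) and the approximate convex Pareto sets of Diakonikolas & Yannakakis (2008); see also Chen et al. (2017). It also uses per-group training (Dwork et al., 2018) and post-processing (Hardt et al., 2016). The converse uses distribution-specific agnostic boosting (Kalai & Kanade, 2009; Feldman, 2010). The approximation scheme follows Daniely (2015) in combining localization with polynomial regression.

Section 2 sets up the problem, and Sections 3–5 present the three results. The longer proofs are in the appendices.

## 2 Problem Formulation

An example is a triple $(X,A,Y)$, where $X\in\mathcal X$, the protected attribute $A$ takes $K$ values, and $Y\in\{0,1\}$. We call each value $z=(a,y)$ of $(A,Y)$ a *cell*, and assume that its mass $p_z$ is at least a known $p>0$. The masses can be estimated to any inverse-polynomial accuracy, so our upper bounds treat them as known.

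We identify a randomized classifier $G$ with its probability of predicting 1. It is *blind* if it depends only on $X$, and *aware* if it may also depend on $A$. It is *$q$-aware* if it decides from $X$ and its own coins whether to request $A$, and does so with probability at most $q$.

### 2.1 Fairness Definitions

The *profile* of $G$ is the vector $\mu(G)$ with entries $\mu_z=\mathbb E[G\mid (A,Y)=z]$. It determines the error and each group's selection rate:

$$\mathrm{err}(\mu)=\sum_a\bigl(p_{a0}\mu_{a0}+p_{a1}(1-\mu_{a1})\bigr),\qquad r_a(\mu)=\frac{p_{a0}\mu_{a0}+p_{a1}\mu_{a1}}{p_{a0}+p_{a1}}.$$

Distances between profiles are measured in the maximum norm.

**Definition 1 (Demographic parity, DP).** The violation is $\mathrm{viol}(\mu)=\max_{a,a'}|r_a-r_{a'}|$.

**Definition 2 (Equalized odds, EO).** The violation is $\mathrm{viol}(\mu)=\max_{a,a',y}|\mu_{ay}-\mu_{a'y}|$.

A classifier is *fair* if its violation is zero. Statements that name neither definition apply to both.

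### 2.2 Fair Classification

Let $\mathcal H$ be a family of classifiers $h:\mathcal X\to\{0,1\}$. We use the benchmark of Agarwal et al.: $\mathrm{OPT}$ is the least error of a fair mixture over $\mathcal H$. We assume that a fair mixture exists, and write $Q^\star$ for an optimal one (or an arbitrarily near-optimal one).

A learner has *ratio* $\rho$ if, for every $\varepsilon>0$, it returns with probability at least $0.9$ a classifier satisfying

$$\mathrm{err}\le\rho\cdot\mathrm{OPT}+\varepsilon,\qquad \mathrm{viol}\le\varepsilon.$$

The output need not be a mixture over $\mathcal H$. The benchmark is always blind, so any advantage of aware learners is in *finding* a good classifier.

## 3 Reductions with an Approximate Learner

### 3.1 Cost-sensitive Classification

An *$\alpha$-approximate oracle* receives points $x_i$ with costs $C_i^0,C_i^1\ge0$. It returns $h\in\mathcal H$ such that

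$$\sum_i C_i^{h(x_i)}\le\alpha\min_{h'\in\mathcal H}\sum_i C_i^{h'(x_i)}.$$

A *reduction* accesses $\mathcal H$ only through this oracle. It may query arbitrary points and costs, and use unlimited computation.

Two sets of profiles describe its power. The first is

$$\mathrm{Box}_\alpha(\mu)=\bigl\{\nu\in[0,1]^{2K}:\ \nu_z\le\alpha\mu_z\ \text{ and }\ 1-\nu_z\le\alpha(1-\mu_z)\ \text{ for all }z\bigr\}.$$

The second, $\mathrm{Post}(\nu)$, contains the profiles obtained by randomly relabeling the predictions of a classifier with profile $\nu$. Their entries are

$$t_{a0}(1-\nu_{ay})+t_{a1}\nu_{ay},\qquad t_{a0},t_{a1}\in[0,1].$$

In the blind setting, $t_{a0}$ and $t_{a1}$ may not depend on $a$.

### 3.2 Reduction

Let $n_z$ be the number of training examples in cell $z$, and let $w^+,w^-\ge0$ be the positive and negative parts of a vector $w$.

> **Algorithm 1: Grid search with an approximate oracle**
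>
> 1. Choose an $\varepsilon/(4\alpha)$-net $W$ of the unit $\ell_1$ ball of $\mathbb R^{2K}$, in the $\ell_1$ norm.
> 2. For each $w\in W$, give every example in cell $z$ the costs $C^1=w_z^+/n_z$ and $C^0=w_z^-/n_z$. Let $h_w$ be the oracle's answer.
> 3. Let $\mathcal G$ consist of all mixtures of the $h_w$, their complements, and the two constant classifiers.
> 4. By linear programming, return the member of $\mathcal G$ with least empirical error among those with empirical violation at most $4\varepsilon$.
>
> In the aware setting, run steps 1–3 separately on the two cells of each group. A member of $\mathcal G$ then chooses one mixture for each group.

**Theorem 1.** *Let $\mathcal H$ have VC dimension $d_{\mathcal H}$. Given $O\bigl(\alpha^2(d_{\mathcal H}+\log K)/(p\varepsilon^2)\bigr)$ examples, the following holds with probability at least $0.9$. For every mixture $Q$ over $\mathcal H$, there is $\nu\in\mathrm{Box}_\alpha(\mu(Q))$ such that every point of $\mathrm{Post}(\nu)$ is within $\varepsilon$ of the profile of a member of $\mathcal G$.*

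*In particular, suppose that for every $\nu\in\mathrm{Box}_\alpha(\mu(Q^\star))$, the set $\mathrm{Post}(\nu)$ contains a fair profile of error at most $e$. Then the output has $\mathrm{err}\le e+3\varepsilon$ and $\mathrm{viol}\le6\varepsilon$.*

*The algorithm makes $K\cdot O(\alpha/\varepsilon)^2$ oracle calls in the aware setting and $O(\alpha/\varepsilon)^{2K}$ in the blind setting.*

The proof is in Appendix A. One might hope to do better with adaptive queries, costs that depend on earlier predictions, or nonlinear combinations of the answers. The next theorem, proved in Appendix B, rules these out.

**Theorem 2.** *Fix the cell masses, numbers $1<\beta<\alpha$, a profile $\mu$, and $\nu\in\mathrm{Box}_\beta(\mu)$. There is $c>0$ and, for every $m$, a random choice of data distribution, family $\mathcal H$, and $\alpha$-approximate oracle, with $|\mathcal X|=2^m$ and $d_{\mathcal H}\le m+1$, such that the following holds. For every reduction using at most $e^{cm}$ examples and calls, with probability $1-o(1)$ as $m\to\infty$:*

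- *some $h^\star\in\mathcal H$ has profile exactly $\mu$;*
- *the profile of the output is within $o(1)$ of $\mathrm{Post}(\nu)$.*

This description of the reachable profiles does not depend on the fairness definition. It applies to any criterion determined by the confusion matrices, including nonlinear ones such as predictive parity.

### 3.3 Error Analysis

Call a reduction *subexponential* if, for fixed $\alpha,\varepsilon,K,p$, it uses $\exp\bigl(o(d_{\mathcal H}+\log|\mathcal X|)\bigr)$ examples and calls.

**Theorem 3.** *Let $\alpha>1$.*

*(a) In the aware setting, Algorithm 1 achieves ratio $2\alpha-1$ for DP and $\alpha$ for EO. No subexponential reduction achieves a smaller ratio.*

*(b) In the blind setting, for every sufficiently small $\eta>0$, there are random instances with two groups and $\mathrm{OPT}\le\eta$ on which the output of any subexponential reduction satisfies, with probability $1-o(1)$,*

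$$\mathrm{err}\ge\frac12-\frac{\mathrm{viol}}{2\eta}-o(1).$$

By Theorems 1 and 2, the proof consists of the following three calculations. In each lower bound, $\beta\in(1,\alpha)$ is arbitrary and $s>0$ is small.

**Example 1 (aware DP).** Within one group, let $f^+,f^-$ be the masses of false positives and false negatives under $Q^\star$. Let $e^+,e^-$ be those under a profile in its box, so that $e^\pm\le\alpha f^\pm$.

Mixing with a constant restores the selection rate of $Q^\star$ by changing predictions on mass $|(e^+-e^-)-(f^+-f^-)|$. The group's error is then at most

$$\max\{2e^+-f^++f^-,\ \ 2e^-+f^+-f^-\}\le(2\alpha-1)(f^++f^-).$$

For the lower bound, take two groups of equal mass with base rates $\frac12+s$ and $\frac12-s$. Let the only errors of $\mu$ be false negatives of mass $s$ within the first group and false positives of mass $s$ within the second. Then $\mu$ is fair and has error $s$.

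Obtain $\nu$ by multiplying these errors by $\beta$. Its selection rates differ by $2(\beta-1)s$. Given the group and the prediction, that prediction is correct with probability at least $1-2\beta s$. Reversing predictions therefore costs at least $1-4\beta s$ per unit mass. Hence every profile in $\mathrm{Post}(\nu)$ satisfies

$$\mathrm{err}\ge\beta s+(1-4\beta s)\bigl((\beta-1)s-\mathrm{viol}/2\bigr).$$

Letting $\mathrm{viol}\to0$, then $s\to0$ and $\beta\to\alpha$, gives the ratio $2\alpha-1$.

**Example 2 (aware EO).** Suppose every group has false positive rate $u_a\le u$ and false negative rate $v_a\le v$. If $u+v\le1$, group $a$ can reach $(u,v)$ exactly by replacing its prediction with a suitably biased coin with probability

$$\frac{u+v-u_a-v_a}{1-u_a-v_a}.\tag{1}$$

If the denominator vanishes, no change is needed. If $u+v>1$, a coin with bias $u/(u+v)$ has rates at most $(u,v)$. In both cases we obtain a fair classifier with rates at most $(u,v)$. Taking $(u,v)$ to be $\alpha$ times the rates of $Q^\star$ gives ratio $\alpha$.

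For the lower bound, let all cells have equal mass. Let all error rates be $s$ under $\mu$ and $\beta s\le\frac12$ under $\nu$. Then $\mu$ is fair, and every profile in $\mathrm{Post}(\nu)$ has error at least $\beta s$.

**Example 3 (blind DP and EO).** Take four cells of mass $\frac14$, and let $s=2\eta\le1-1/\beta$. Let $\mu$ have no false positives and false negative rate $s$ in both groups. It satisfies both definitions and has error $\eta$.

Obtain $\nu\in\mathrm{Box}_\beta(\mu)$ by removing the false negatives of the first group. A blind post-processing has profile $t+\tau\nu$ for scalars $t,\tau$. Its error is at least $(1-|\tau|)/2$. Its violation is $|\tau|\eta$ for DP and $2|\tau|\eta$ for EO. This proves part (b). ∎

Part (b) should be compared with ignoring fairness. One unconstrained call returns a classifier that disagrees with $Q^\star$ with probability at most $(\alpha+1)\mathrm{OPT}$, up to sampling error. Its violation is therefore $O(\alpha\,\mathrm{OPT}/p)$. For fixed $\alpha$ and $p$, a blind reduction cannot improve on this order in the worst case unless its error approaches that of a coin.

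## 4 A Converse

Theorem 3 leaves open whether an algorithm could exploit the structure of $\mathcal H$. We now show that this helps only if $\mathcal H$ is agnostically learnable.

An *agnostic learner* for $\mathcal H$ over a feature distribution $\mathcal D$, with excess error $\theta$, returns a classifier of error at most $\inf_{h\in\mathcal H}\mathrm{err}(h)+\theta$ whenever $X\sim\mathcal D$, whatever the labels.

We add one feature so that an easy prediction task exists. Let $\mathcal D^+$ be the law of $(B,X)$, where $B\in\{0,1\}$ is an independent unbiased bit, and let $\mathcal H^+=\mathcal H\cup\{B\}$. For linear classifiers on Gaussian data, $B$ can be the sign of one more coordinate.

**Theorem 4.** *Fix any $\mathcal H$ and $\mathcal D$, and let $\eta,\gamma,\varepsilon\in(0,\frac12)$. Consider instances for $\mathcal H^+$ with feature distribution $\mathcal D^+$, two groups, $p\ge\frac18$, and $\mathrm{OPT}\le\eta$. Suppose that on all such instances a blind learner achieves, with probability at least $0.9$,*

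$$\mathrm{err}\le\tfrac12-\gamma,\qquad\mathrm{viol}\le\varepsilon.$$

*Then $\widetilde O(1/\varepsilon^2)$ runs of this learner, with polynomial overhead, agnostically learn $\mathcal H$ over $\mathcal D$ with excess error $24\varepsilon/(\eta\gamma)$.*

*Conversely, a polynomial-time agnostic learner for $\mathcal H$ over $\mathcal D$ yields a polynomial-time blind learner with ratio 1 for $\mathcal H^+$ over $\mathcal D^+$.*

The proof is in Appendix C; the second statement is essentially the result of Agarwal et al. For the first, we arrange that every accurate predictor inherits a small disparity from $B$. A blind classifier can cancel it only by finding a feature correlated with $A$, and we encode the agnostic learning problem in $A$.

A learner with ratio $\rho$ meets the hypothesis with $\eta=1/(8\rho)$ and $\gamma=1/4$, for all $\varepsilon\le1/8$. Approximation ratios therefore collapse in the blind setting: **if any polynomially bounded ratio is achievable in polynomial time, then so is ratio 1.**

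For example, assuming subexponential hardness of Learning with Errors, general halfspaces cannot be agnostically learned over the Gaussian distribution in polynomial time (Diakonikolas, Kane & Ren, 2023). Under that assumption, they have no polynomial-time blind fair learner with any polynomial ratio.

## 5 Linear Classifiers

Let $X\sim N(0,I_d)$, and let $\mathcal H$ be the halfspaces through the origin. The conditional law of $(A,Y)$ given $X$ is arbitrary. A *statistical-query* (SQ) algorithm sees the data only through expectations of bounded functions, each reported up to a stated tolerance.

**Theorem 5.**

*(a) Suppose we are given $\eta$ with $\mathrm{OPT}\le\eta\le p/4$. Let $0<\varepsilon\le\eta$ and $0\le q\le\eta$, and set*

$$L=2+\frac{\eta}{p(\varepsilon+q)}.$$

*In time $d^{O(L^2\log L)}\,\mathrm{poly}(1/(p\varepsilon))$, one can find with probability at least $0.9$ a $q$-aware classifier with*

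$$\mathrm{err}\le\mathrm{OPT}+\varepsilon+q,\qquad\mathrm{viol}\le\varepsilon.$$

*(b) For every fixed $\delta>0$ and $p$, there is an aware learner with ratio $1+\delta$ and running time $\mathrm{poly}(d,1/\varepsilon)$.*

*(c) There is an absolute constant $c_0>0$ for which the following holds. Fix $\eta\le\frac14$, $\varepsilon>0$, and $q\ge0$ with $\varepsilon+q\le c_0\eta$, and let $d\to\infty$. Suppose an SQ algorithm returns a $q$-aware classifier with $\mathrm{err}\le0.4$ and $\mathrm{viol}\le\varepsilon$ whenever $K=2$, $p\ge\frac18$, and $\mathrm{OPT}\le\eta$. Then it needs either $2^{d^{\Omega(1)}}$ queries or a query of tolerance*

$$d^{-\Omega\left((\eta/(\varepsilon+q))^2\right)}.$$

*For DP, the bound holds with exponent $\Omega(\eta/(\varepsilon+q))$ even if the labels are given by a halfspace and a single halfspace is fair with error at most $\eta$.*

The proof is in Appendix D. The exponent depends on the disparity $\varepsilon$ and the attribute usage $q$ only through their sum. If $q$ is a fixed fraction of $\eta$, the disparity can be driven to zero at a cost polynomial in $d$ and $1/\varepsilon$. If $q=0$, the exponent grows like $(\eta/\varepsilon)^2$, even for a learner that accepts 40% error.

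## 6 Conclusion

An approximate learner can be made fair with little or no loss in its ratio if the protected attribute is available at test time. Without the attribute, fair learning has the full difficulty of agnostic learning.

Our lower bounds are worst-case statements, and they concern disparities smaller than the benchmark's error. They do not predict failure on data where a good proxy for the attribute is easy to learn. Theorem 5(c) is restricted to SQ algorithms, and a logarithmic gap remains in the exponent.

## A Proof of Theorem 1

Let $\varepsilon'=\varepsilon/(4\alpha)$. By VC uniform convergence in each cell, with probability at least $0.9$ every $h\in\mathcal H$ has empirical profile within $\varepsilon'$ of its true profile. This extends to complements and mixtures.

Define

$$c_w(\nu)=\sum_z\bigl(w_z^+\nu_z+w_z^-(1-\nu_z)\bigr).$$

The cost of a classifier in step 2 is $c_w$ evaluated at its empirical profile. The function $c_w(\nu)$ is 1-Lipschitz in $w$ for the $\ell_1$ norm, and 1-Lipschitz in $\nu$ when $\|w\|_1\le1$.

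Fix $Q$ and let $\mu=\mu(Q)$. For $\|w\|_1\le1$, let $w'$ be the nearest point of $W$. The oracle guarantee for $w'$ gives

$$c_w(\mu(h_{w'}))\le\alpha\bigl(c_w(\mu)+2\varepsilon'\bigr)+2\varepsilon'\le\alpha c_w(\mu)+\varepsilon.$$

The function

$$c_w(\nu)-\alpha c_w(\mu)=w^\top(\nu-\alpha\mu)-(\alpha-1)\sum_z w_z^-$$

is affine in $\nu$ and concave in $w$. By the minimax theorem, some mixture of the returned classifiers has a profile $\tilde\nu$ at which this function is at most $\varepsilon$ for all $\|w\|_1\le1$. Taking $w$ to be a signed basis vector gives

$$\tilde\nu_z\le\alpha\mu_z+\varepsilon,\qquad1-\tilde\nu_z\le\alpha(1-\mu_z)+\varepsilon.$$

Thus $\tilde\nu$ is within $\varepsilon$ of some $\nu\in\mathrm{Box}_\alpha(\mu)$.

In the blind setting, $\mathrm{Post}(\tilde\nu)$ is the convex hull of $0$, $1$, $\tilde\nu$, and $1-\tilde\nu$, so $\mathcal G$ realizes all of it. Each fixed post-processing is 1-Lipschitz in the profile, which proves the first claim. In the aware setting, the box and $\mathrm{Post}$ are products over groups, and the same argument applies to each group.

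Under the hypothesis of the second claim, some member of $\mathcal G$ has empirical error at most $e+2\varepsilon$ and empirical violation at most $4\varepsilon$. The output satisfies the same bounds, so its true error is at most $e+3\varepsilon$ and its true violation is at most $6\varepsilon$. The number of calls follows from the standard bound on the size of a net. ∎

## B Proof of Theorem 2

**The instance.** Since $\nu\in\mathrm{Box}_\beta(\mu)$, we can write

$$\mu=\tfrac1\beta\nu+\bigl(1-\tfrac1\beta\bigr)\xi\qquad\text{with }\xi\in[0,1]^{2K}.$$

Give each of the $N=2^m$ points of $\mathcal X$ an independent *type* $(z,g,o,\sigma)$. The cell $z$ is drawn with probability $p_z$. Given $z$, the bits $g,o,\sigma$ are independent, with means $\nu_z$, $\xi_z$, and $1/\beta$.

To generate an example, draw a fresh type from this law, choose $X$ uniformly among the points of that type, and set $(A,Y)=z$. With probability $1-o(1)$, every type of positive probability occurs, so this is well defined. Otherwise use any distribution.

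Let $h^\star(x)=g(x)$ if $\sigma(x)=1$, and $h^\star(x)=o(x)$ otherwise. Its profile is exactly $\mu$. Let $\mathcal H$ consist of $h^\star$ and all functions that differ from $g$ on at most $m$ points. Then $d_{\mathcal H}\le m+1$.

**The oracle.** Given a query, add up the costs at each point. Define the *regret* of a point as the cost of predicting $g(x)$ there minus the cost of the cheaper label. Sort the points so that their regrets satisfy $c_1\ge\dots\ge c_N$, breaking ties in a fixed way.

The *default answer* uses the cheaper label on the first $m$ points and follows $g$ elsewhere. The oracle returns it if it is $\alpha$-approximate, and returns an exact minimizer otherwise. This is a valid oracle.

**An idealized run.** Reveal $g$ to the reduction, draw each training point uniformly from $\mathcal X$ together with its cell, and always give the default answer. Given the types, the total variation distance between a real and an idealized example equals that between the true and empirical laws of the types. Its expectation is $O(N^{-1/2})$. Hence $n$ examples can be coupled with failure probability $O(n/\sqrt N)$.

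The idealized transcript is independent of the bits $\sigma$. For any one of its queries, the sorted bits $\sigma_1,\sigma_2,\dots$ are therefore independent with mean $1/\beta$. Let $\lambda=8(\alpha/\beta-1)/\alpha^2>0$. Hoeffding's lemma gives $\mathbb E\,e^{\lambda(1-\alpha\sigma_j)}\le1$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\lambda m}$,

$$(k-m)_+\le\alpha\sum_{j\le k}\sigma_j\qquad\text{for all }k.$$

Multiply by $c_k-c_{k+1}\ge0$, where $c_{N+1}=0$, and sum over $k$. This gives

$$\sum_{j>m}c_j\le\alpha\sum_j\sigma_jc_j.$$

The left side is the total regret of the default answer. The sum on the right is at most the total regret of $h^\star$. The remaining cost is nonnegative and common to both, so the default answer costs at most $\alpha$ times as much as $h^\star$. It is also optimal among the other members of $\mathcal H$, and hence is $\alpha$-approximate.

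With $T$ calls, the two runs thus agree except with probability $Te^{-\lambda m}+O(n/\sqrt N)$. This is $o(1)$ when $n,T\le e^{cm}$ and $c$ is small.

**The output.** Condition on the idealized transcript, including $g$ and the reduction's coins. This fixes the output $G$. Let $t_{ab}$ be the average of $G(x,a)$ over the points with $g(x)=b$, or zero if there are none.

The types of the unsampled points remain independent, and their laws depend only on $g(x)$. By Chebyshev's inequality, with probability $1-o(1)$, the average of $G(\cdot,a)$ over each type with $g=b$ is $t_{ab}+o(1)$. Therefore

$$\mu_{ay}(G)=t_{a0}(1-\nu_{ay})+t_{a1}\nu_{ay}+o(1).$$

If $G$ is blind, then $t_{ab}$ does not depend on $a$. ∎

## C Proof of Theorem 4

Let $\zeta=\eta/2$ and $\theta=4\varepsilon/(\zeta\gamma)$. The claimed excess error is $3\theta$, so we may assume $\theta\le1$. We first use the fair learner to detect correlation.

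**Lemma 1 (Fairness reveals a proxy).** *Suppose we can sample $(X,R)$, where $X\sim\mathcal D$ and $R\in[-1,1]$, and that $\mathrm{Cov}(R,h(X))\ge\theta$ for some $h\in\mathcal H$. With probability at least $0.9$, one run of the fair learner yields $G$ with $\mathrm{Cov}(R,G(B,X))\ge2\varepsilon$, where $B$ is an independent unbiased bit.*

*Proof.* Draw $B$ independently of $(X,R)$, and let $Y$ be $B$ flipped independently with probability $\zeta$. Draw $A\in\{0,1\}$ with

$$\mathbb P[A=1\mid X,R,B,Y]=\frac12+\frac18\Bigl(R-\theta\bigl(B-\mathbb E[B\mid Y]\bigr)\Bigr).$$

This probability lies in $[\frac14,\frac34]$, so every cell has mass at least $\frac18$. Its mean given $Y$ is constant, so $A$ and $Y$ are independent.

For a blind classifier $G$, let $\kappa=\mathbb E[G\mid B=1]-\mathbb E[G\mid B=0]$. Since $X$ is independent of $(B,Y)$ and $\mathrm{Var}(B\mid Y)=\zeta(1-\zeta)$,

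$$\mathrm{err}(G)=\tfrac12-\tfrac12(1-2\zeta)\kappa,\tag{2}$$

$$8\,\mathrm{Cov}(A,G\mid Y)=\mathrm{Cov}(R,G\mid Y)-\theta\zeta(1-\zeta)\kappa.\tag{3}$$

For the mixture $(1-t)B+th$, the right side of (3) equals

$$t\,\mathrm{Cov}(R,h)-\theta\zeta(1-\zeta)(1-t)$$

for both values of $Y$. This is negative at $t=0$ and nonnegative at $t=\zeta$, so it vanishes for some $t\le\zeta$. That mixture satisfies EO, and hence DP, because $A$ and $Y$ are independent. Its error is at most $\zeta+t/2\le\eta$. The learner's guarantee therefore applies.

Let $G$ be its output. By (2), $\kappa\ge2\gamma$. On this instance the DP violation is at most the EO violation, so under either definition

$$|\mathrm{Cov}(A,G)|\le\mathrm{Var}(A)\,\varepsilon\le\varepsilon/4.$$

Both $A$ and $R$ are independent of $Y$. Averaging (3) over $Y$ thus gives

$$\mathrm{Cov}(R,G)\ge2\theta\zeta(1-\zeta)\gamma-2\varepsilon\ge\theta\zeta\gamma-2\varepsilon=2\varepsilon.\qquad∎$$

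**Boosting.** Let $(X,Y^\circ)$ be the agnostic learning instance. Maintain a randomized predictor $f(X)\in[0,1]$, initially $\frac12$, and set $R=Y^\circ-f(X)$.

In each round, run the construction of Lemma 1 $O(\log(1/\varepsilon))$ times, stopping any run that exceeds the learner's time bound. Consider the following tests $\phi$:

- the constant 1;
- the classifier $\hat h=\mathbf 1\{f\ge\frac12\}$;
- the prediction of each returned $G$, using a fresh bit $B$ and fresh coins.

Estimate each $\mathbb E[R\phi]$ within $\varepsilon/4$ from new examples. If some estimate has magnitude at least $3\varepsilon/4$, replace $f$ by $f\pm\varepsilon\phi/2$, using the sign of the estimate, and clip to $[0,1]$. Otherwise return $\hat h$.

Each update has $|\mathbb E[R\phi]|\ge\varepsilon/2$, so it lowers $\mathbb E[R^2]$ by at least $\varepsilon^2/4$. There are therefore at most $1/\varepsilon^2$ updates. With high probability, all estimates are accurate and at least one run succeeds in every round where Lemma 1 applies.

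At termination, $|\mathbb E[R\phi]|<\varepsilon$ for every test. Hence $\mathrm{Cov}(R,G)<2\varepsilon$ for every returned $G$. By Lemma 1, every $h\in\mathcal H$ has $\mathrm{Cov}(R,h)<\theta$, and so $\mathbb E[Rh]<\theta+\varepsilon$. Consequently,

$$\mathrm{err}(\hat h)-\mathrm{err}(h)=\mathbb E[(1-2f)(\hat h-h)]-2\,\mathbb E[R(\hat h-h)]\le0+2\theta+4\varepsilon\le3\theta.$$

This proves the first statement of the theorem. The second uses a variant of the exponentiated-gradient reduction, which we also need in Appendix D.

**Lemma 2 (Inexact best responses).** *Suppose a procedure, given any function $c(A,Y)\in[-1,1]$, returns a blind $G$ with $\mathbb E[cG]\le\mathbb E[cQ^\star]+p\varepsilon$. Then $O(\varepsilon^{-3}\log K)$ calls, with polynomial overhead, yield with high probability a blind classifier with $\mathrm{err}\le\mathrm{OPT}+7\varepsilon$ and $\mathrm{viol}\le7\varepsilon$.*

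*Proof.* Guess $v$ from an $\varepsilon$-grid of $[0,1]$. Let the functionals $\ell_k$ be $\mathrm{err}-v$ and the $O(K^2)$ signed gaps that define the violation. Each takes values in $[-1,1]$ and equals a constant plus $\mathbb E[c_k(A,Y)G]$, where $|c_k|\le1/p$.

Run exponentiated gradient over the indices $k$ for $O(\varepsilon^{-2}\log K)$ rounds, using estimates accurate within $\varepsilon$. For weights $\lambda$, call the procedure with $c=p\sum_k\lambda_kc_k$.

If $v\ge\mathrm{OPT}$, then $\sum_k\lambda_k\ell_k(Q^\star)\le0$, so each response satisfies $\sum_k\lambda_k\ell_k(G)\le\varepsilon$. The regret bound then gives $\max_k\ell_k(\bar G)\le4\varepsilon$ for the average response $\bar G$.

Among the guesses whose $\bar G$ has estimated violation at most $5\varepsilon$, return the one with least estimated error. Comparing with a guess in $[\mathrm{OPT},\mathrm{OPT}+\varepsilon]$ proves the lemma. ∎

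To implement the procedure, draw a new label $Y'$ with $\mathbb P[Y'=1\mid X,A,Y]=(1-c)/2$. The feature distribution is unchanged, and

$$\mathbb P[G\ne Y']=\mathbb E[Y']+\mathbb E[cG].\tag{4}$$

An agnostic learner with excess error $p\varepsilon$ therefore suffices. We obtain one for $\mathcal H^+$ by learning $\mathcal H$ and comparing the result with $B$ on new examples. ∎

## D Proof of Theorem 5

We use three published results.

- **Constant-factor approximation** (Awasthi et al., 2017). There is an absolute constant $C$ such that, over $N(0,I_d)$, if some halfspace through the origin has error at most $\eta$, then one with error at most $C\eta$ can be found with high probability in time $\mathrm{poly}(d,1/\eta)$.
- **$L_1$ regression** (Kalai et al., 2008). Let $V$ be an $M$-dimensional space of functions with an efficiently computable basis. In time $\mathrm{poly}(M,1/\varepsilon)$, one can find with high probability a classifier of error at most $\inf_{P\in V}\mathbb E|Y-P(X)|+\varepsilon$. Their result is stated for polynomials, but its proof uses only the dimension of $V$.
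- **SQ lower bound** (Diakonikolas et al., 2021). For fixed, sufficiently small $\theta$ and $d\to\infty$, agnostically learning halfspaces through the origin over $N(0,I_d)$ with excess error $\theta$ requires $2^{d^{\Omega(1)}}$ statistical queries or a query of tolerance $d^{-\Omega(1/\theta^2)}$.

We first approximate every halfspace with an error proportional to its distance from a given one. Smoothing before truncation follows Feldman et al. (2017).

**Lemma 3 (Relative approximation).** *Given $h_0\in\mathcal H$ and $\delta,\varepsilon\in(0,\frac12]$, let $k=\lceil2\delta^{-2}\ln(1/\delta)\rceil$. There is an explicit space $V$ of dimension $O(d^k/\varepsilon)$ such that every $h\in\mathcal H$ has some $P\in V$ with*

$$\mathbb E|h-P|\le9\delta\,\mathbb P[h\ne h_0]+\varepsilon.$$

*Proof.* First consider $\chi_b(s)=\mathbf 1\{s+b\ge0\}$ for a standard Gaussian $s$. Let $U$ be the Gaussian noise operator with correlation $\cos\delta$. A pair with this correlation can be written as $(r\cos\omega,\ r\cos(\omega-\delta))$, where $\omega$ is a uniform angle independent of $r$, and $\mathbb P[r>|b|]=e^{-b^2/2}$.

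The two values of $\chi_b$ can differ only if $r>|b|$. Given such an $r$, they differ with probability at most $\delta/\pi$. Hence

$$\mathbb E|\chi_b-U\chi_b|\le(\delta/\pi)\,e^{-b^2/2}.$$

Let $P_b$ be the Hermite expansion of $U\chi_b$ truncated at degree $k$. Then

$$\|U\chi_b-P_b\|_2\le(\cos\delta)^k\sqrt{\mathrm{Var}(\chi_b)}\le\delta e^{-b^2/4}.$$

It follows that $\mathbb E|\chi_b-P_b|\le2\delta e^{-b^2/4}$. For $b=\pm\infty$, take $P_b$ to be the corresponding constant.

Now let $h_0=\mathbf 1\{t\ge0\}$, where $t=u^\top X$ and $\|u\|=1$. Divide the $t$-axis into $O(1/\varepsilon)$ intervals of Gaussian mass at most $\varepsilon$, with 0 as an endpoint. Let $V$ consist of the functions that are, on each interval, polynomials of degree at most $k$ in the component of $X$ orthogonal to $u$.

Let $\varphi$ be the angle between $h$ and $h_0$, so that $\mathbb P[h\ne h_0]=\varphi/\pi$. If $\varphi\in\{0,\pi\}$, then $h\in V$ up to a null set. Otherwise $h=\chi_{t\cot\varphi}(s)$, where $s$ is a unit linear form orthogonal to $u$.

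Round $t$ away from zero to an endpoint $\bar t$ of its interval, possibly infinite. Set $b=\bar t\cot\varphi$, with $b=0$ if $\varphi=\pi/2$. For almost every $s$, rounding changes $h$ on at most one interval, so it changes $h$ with probability at most $\varepsilon$. The function $P=P_b(s)$ lies in $V$, and

$$\mathbb E|h-P|\le\varepsilon+2\delta\,\mathbb E\,e^{-t^2\cot^2\varphi/4}=\varepsilon+\frac{2\delta}{\sqrt{1+\frac12\cot^2\varphi}}\le\varepsilon+2\sqrt2\,\delta\sin\varphi.$$

Since $\sin\varphi\le\varphi$ and $2\sqrt2\,\pi<9$, the lemma follows. ∎

**Lemma 4 (Blind learning).** *Given $\eta\in[\mathrm{OPT},1]$ and $0<\varepsilon_0\le\eta$, let $L_0=2+\eta/(p\varepsilon_0)$. In time $d^{O(L_0^2\log L_0)}\mathrm{poly}(1/(p\varepsilon_0))$, one can find with high probability a blind classifier with $\mathrm{err}\le\mathrm{OPT}+\varepsilon_0$ and $\mathrm{viol}\le\varepsilon_0$.*

*Proof.* Find a halfspace $h_0$ with error at most $C\eta$. By the triangle inequality,

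$$\mathbb E_{h\sim Q^\star}\mathbb P[h\ne h_0]\le(C+1)\eta.$$

Given $c(A,Y)\in[-1,1]$, relabel as in (4) and run $L_1$ regression over the space of Lemma 3. Use accuracy $\varepsilon_1$ in both the lemma and the regression. The result $G$ satisfies, for every $h\in\mathcal H$,

$$\mathbb E[cG]\le\mathbb E[ch]+9\delta\,\mathbb P[h\ne h_0]+2\varepsilon_1.$$

Averaging over $h\sim Q^\star$ bounds $\mathbb E[cG]-\mathbb E[cQ^\star]$ by $9\delta(C+1)\eta+2\varepsilon_1$. Choose $\delta=\Theta(1/L_0)$ and $\varepsilon_1=\Theta(p\varepsilon_0)$ so that this is at most $p\varepsilon_0/7$, and apply Lemma 2. ∎

**Lemma 5 (Repair).** *A classifier with known profile and violation at most $\omega\in(0,1]$ has a fair aware post-processing whose error is larger by at most $\omega$. If the classifier is blind, has error at most $p/2$, and $\omega\le\frac14$, then the result can be made $4\omega$-aware.*

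*Proof.* For DP, with probability $\omega$ request $A=a$ and predict using a coin of bias $(1-\omega)(\max_{a'}r_{a'}-r_a)/\omega$. This equalizes the selection rates and adds at most $\omega$ to the error.

For EO, apply Example 2 with $u=\max_a u_a$ and $v=\max_a v_a$. No error rate increases by more than $\omega$. Under the additional hypotheses, $u_a+v_a\le\frac12$ and $u+v\le1$, so the probability in (1) is at most $4\omega$ for every group. It therefore suffices to request $A$ with probability $4\omega$. ∎

**Proof of (a).** If $q\le\varepsilon$, apply Lemma 4 with $\varepsilon_0=\varepsilon$.

Otherwise apply it with $\varepsilon_0=q/8$, and estimate the resulting profile within $\varepsilon/16$. The estimate has violation at most $q/4$ and error at most $2\eta\le p/2$. Apply the repair that Lemma 5 prescribes for the estimated profile. The result is $q$-aware. Since post-processing is 1-Lipschitz, its true violation is at most $\varepsilon/8$, and its true error is at most $\mathrm{OPT}+3q/8+\varepsilon/8$. ∎

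**Proof of (b).** Assume $\delta\le1$. For every power of two $\eta\in[\varepsilon,1]$, run Lemma 4 with $\varepsilon_0=\delta\eta/4$, substituting a constant classifier if it returns nothing. Estimate each profile within $\varepsilon$ and repair it. Every candidate then has violation $O(\varepsilon)$.

One value of $\eta$ lies between $\max\{\mathrm{OPT},\varepsilon\}$ and twice that number. Its candidate has error at most

$$\mathrm{OPT}+\delta\eta/2+O(\varepsilon)\le(1+\delta)\mathrm{OPT}+O(\varepsilon).$$

Return the candidate with least estimated error, and rescale $\varepsilon$. ∎

**Proof of (c).** Make the output blind by predicting 0 whenever it would request $A$. This increases the error by at most $q$ and the violation by at most $8q$. For small $c_0$, the error remains at most $0.45$.

Write the features as $(x_0,X)$, and let $B=\mathbf 1\{x_0\ge0\}$. Given $B$, the coordinate $x_0$ can be simulated. Theorem 4 therefore yields an agnostic learner in dimension $d-1$ with excess error $O((\varepsilon+q)/\eta)$.

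This learner is an SQ algorithm. Each example built in Appendix C is a known randomized function of one original example, so a query about it is a query about the original distribution. The booster's own queries have tolerance independent of $d$. Its output can be made deterministic by trying several settings of its coins and validating, at the cost of a constant factor in the excess error. The cited SQ lower bound now gives the first claim.

For the second claim, we replace the instance of Lemma 1. Let $\theta\le1$, and suppose $\mathrm{Cov}(R,h)\ge\theta$ for some $h=\mathbf 1\{v^\top X\ge0\}$ with $\|v\|=1$. Define

$$I=\mathbf 1\bigl\{|x_0|\le\tfrac\theta2\tan(\pi\eta)\bigr\},\qquad w=\mathbb E[I]=\Theta(\theta\eta).$$

Set $Y=B$ and

$$\mathbb P[A=1\mid x_0,X,R]=\tfrac12+\tfrac18\bigl(RI-2w\theta(B-\tfrac12)\bigr).$$

Every cell has mass at least $\frac18$. With $\kappa$ as before, every blind $G$ satisfies

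$$8\,\mathrm{Cov}(A,G)=\mathrm{Cov}(RI,G)-w\theta\kappa/2.\tag{5}$$

Consider $h_\varphi=\mathbf 1\{x_0\cos\varphi+v^\top X\sin\varphi\ge0\}$, which has error $\varphi/\pi$. At $\varphi=0$, symmetry makes the right side of (5) equal to $-w\theta/2$.

At $\varphi=\pi\eta$, given $I=1$, the classifiers $h_\varphi$ and $h$ disagree with probability at most $\theta/2$. Both have mean $\frac12$, so $\mathrm{Cov}(RI,h_\varphi)\ge w\theta/2$, and the right side of (5) is nonnegative. By continuity, some single halfspace with error at most $\eta$ satisfies DP exactly.

If $G$ has error at most $\frac12-\gamma$ and violation at most $\varepsilon'$, then (5) gives

$$\mathrm{Cov}(RI,G)\ge w\theta\gamma-2\varepsilon'.$$

This is at least $2\varepsilon'$ for a suitable $\theta=\Theta\bigl(\sqrt{\varepsilon'/(\eta\gamma)}\bigr)$. In that case, $|\mathbb E[R\phi]|\ge\varepsilon'$ for $\phi=IG$ or $\phi=I$.

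Add these two tests, evaluated with a fresh $x_0$, to the booster of Appendix C. With $\varepsilon'=\varepsilon+8q$ and $\gamma=0.05$, it achieves excess error $O\bigl(\sqrt{(\varepsilon+q)/\eta}\bigr)$. The SQ lower bound completes the proof. ∎
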